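# Ghost sampling of rare violations: a law of large numbers with the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ghost sampler of Moriarty, Vogrinc and Zocca draws random disturbances conditioned to fall outside a safe region $K\subset\mathbb R^n$. It is known to satisfy a law of large numbers, but that result does not say how many steps are needed when the violation probability $p$ is small.

We determine the rate. For smooth, strongly log-concave disturbances and every convex safe region, as well as many non-convex ones, a suitably scaled ghost sampler has relaxation time $O((\log 1/p)^{(n-1)/2})$ in each fixed dimension $n\ge3$. For $n=2$ there is an additional factor $\log\log 1/p$. No proposal density improves either order in the worst case, and no random walk Metropolis algorithm attains them. We also prove the law of large numbers for all closed safe regions. For quasi-concave disturbance densities, which may be heavy-tailed, we add a finite-sample error bound and a central limit theorem.

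## I. INTRODUCTION

To understand how a power system fails, one needs samples of the disturbances that cause failure. These disturbances form the complement of a safe region $K$. Their conditional distribution typically has several modes, which move apart as failure becomes rarer. A Markov chain may then be consistent and still give wrong answers over any affordable run.

Moriarty, Vogrinc and Zocca [1] introduced the ghost sampler, whose proposals pass through $K$, to study violations of limits on the rate of change of frequency (RoCoF). Their main result [1, Theorem 4] is a strong law of large numbers (LLN) for closed, ray-bounded $K$ and an everywhere positive proposal density. The same authors later developed the skipping sampler [2], which crosses $K$ by repeated steps. They proved an LLN for it, and showed that it inherits any spectral gap or central limit theorem (CLT) of the symmetric random walk Metropolis (SRWM) algorithm. Neither paper bounds the rate of convergence in terms of the violation probability $p$, and we know of no later such bound for these samplers.

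Explicit rates are available for SRWM [3], for hit-and-run [4] and for sampling some non-convex bodies [5]. They rest on an isoperimetric or Poincaré inequality for the target, which already fails when $K$ is a slab. The importance sampler of Owen, Maximov and Chertkov [6] has bounded relative error for a union of boundedly many events. It requires the probability of each event and exact conditional samples from it, which the ghost sampler does not.

In this paper we remove the geometric hypothesis of [1, Theorem 4] and then make the theorem quantitative. Our main result (Theorem 5) bounds the spectral gap for every proposal density, uniformly over a class of safe regions containing all convex ones. Together with a converse (Theorem 7), it shows that for smooth, strongly log-concave disturbances the best worst-case relaxation time has order
$$
(\log 1/p)^{(n-1)/2}\quad(n\ge3),\qquad (\log 1/p)^{1/2}\log\log 1/p\quad(n=2).
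$$
For SRWM the corresponding quantity is at least of order $(\log1/p)^{(n+1)/2}$.

The proofs borrow three standard devices: decomposition along lines, as for hit-and-run [7]; decomposition of a Metropolis kernel over level sets [8], [9]; and comparison by flows [10]. They apply here because a unimodal density on a line stays unimodal when $K$ is cut out and the remaining pieces are joined.

## II. MODEL DESCRIPTION

Let $n\ge2$, let $\pi$ be a probability density on $\mathbb R^n$, and let $K$ be closed. Write $\Omega=K^c$ and assume $p=\pi(\Omega)>0$. The target density is $\mu=\pi\mathbf 1_\Omega/p$. For $x,y\in\Omega$, let $l(x,y)$ be the length of the part of the segment $[x,y]$ lying in $\Omega$.

Fix a probability density $q$ with $q(z)=q(-z)$. From $x\in\Omega$, the ghost sampler makes one step as follows:

1. Draw $\xi\sim q$.
2. Find the point $y\in\Omega$ on the ray from $x$ in direction $\xi$ with $l(x,y)=|\xi|$. If there is none, remain at $x$.
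3. Move to $y$ with probability $\min(1,\pi(y)/\pi(x))$, and otherwise remain at $x$.

Ray-boundedness is the assumption in [1] that step 2 succeeds, and under it this is the chain of [1, Theorem 4]. In general, the polar coordinate computation of [1, Lemma 3] shows that $y$ has the density
$$
q_K(x,y)=q\big(l(x,y)\varphi\big)\left(\frac{l(x,y)}{|y-x|}\right)^{n-1},\qquad \varphi=\frac{y-x}{|y-x|}. \tag{1}
$$
This is symmetric and has total mass at most one in $y$, so the chain $(X_i)$ is reversible with respect to $\mu$. Its state space is $S=\Omega\cap\{\pi>0\}$.

We study the averages $S_N(f)=\frac1N\sum_{i=1}^Nf(X_i)$. For a weight $w\ge0$ put
$$
D[w](g)=\iint_{\Omega^2}(g(x)-g(y))^2\min(w(x),w(y))\,q_K(x,y)\,dx\,dy .
$$
The Dirichlet form and the (right) spectral gap are
$$
\mathcal E(g)=\tfrac12D[\mu](g),\qquad \gamma=\inf_g\frac{\mathcal E(g)}{\operatorname{Var}_\mu(g)},
$$
and $1/\gamma$ is the *relaxation time*. By density it suffices to consider bounded $g$, and $g$ is bounded throughout. Replacing $q_K(x,y)$ by $q(y-x)$ gives the gap $\gamma_{\rm RW}$ of SRWM.

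The proposal enters our lower bounds through the nondecreasing function
$$
G(L)=\sup_{0<r\le L}\Big(r^{n+2}\inf_{0<|z|\le r}q(z)\Big).
$$
It is positive exactly when $q$ is bounded below near the origin.

Section III treats arbitrary closed $K$. Section IV gives the sharp rates, and Section V applies them to RoCoF violations. Proofs are in the Appendix.

## III. ARBITRARY SAFE REGIONS

Write a line as $\ell=v+\mathbb R\varphi$, with $\varphi\in\mathbb S^{n-1}$ and $v\perp\varphi$, and set $d\ell=\frac12\,d\varphi\,dv$. For $F\ge0$, polar coordinates give
$$
\iint F(x,y)\,dx\,dy=\int d\ell\iint_{\ell^2}F(x,y)\,|x-y|^{n-1}\,dx\,dy. \tag{2}
$$
The Jacobian cancels the denominator in (1). Hence $D[w]=\int D_\ell[w]\,d\ell$, where, with $l=l(x,y)$,
$$
D_\ell[w](g)=\iint_{(\ell\cap\Omega)^2}(g(x)-g(y))^2\min(w(x),w(y))\,q(l\varphi)\,l^{n-1}\,dx\,dy .
$$
Both forms also split over level sets:
$$
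D[w]=\int_0^\infty D[\mathbf 1_{\{w>u\}}]\,du,\qquad D_\ell[w]=\int_0^\infty D_\ell[\mathbf 1_{\{w>u\}}]\,du. \tag{3}
$$

The map $v+s\varphi\mapsto\int_0^s\mathbf 1_\Omega(v+t\varphi)\,dt$ is injective on $\ell\cap\Omega$ and preserves order and length measure. Up to a null set, it identifies $\ell\cap\Omega$ with an interval, which we call the *contracted line*. There $l$ is the usual distance, and the intersection of $\Omega$ with any segment of $\ell$ is an interval. We write $g_J$ for the Lebesgue average of $g$ over a set $J$.

**Lemma 1.** *Let $J$ be the intersection of $\Omega$ with a bounded segment of $\ell$, and suppose that $J$ has length $L>0$. Then*
$$
G(L)\int_J(g-g_J)^2\le C_nL^2\,D_\ell[\mathbf 1_J](g).
$$
*If $q>0$ near the origin and $D_\ell[\mathbf 1_J](g)=0$, then $g$ is a.e. constant on $J$.*

Recall that $\pi$ is *quasi-concave* if all the sets $\{\pi>u\}$ are convex. In that case the interior of one of them, with $u>0$, meets $\Omega$. So there is a ball $B(z_0,2\varepsilon)\subset\Omega$ on which $\pi\ge\pi_0>0$. For any such ball and $0<u<\pi_0$, define
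$$
\Delta(u)=\operatorname{diam}\{\pi>u\},\qquad
W(x)=\max\Big(1,\frac{\pi(x)}{\pi_0}\Big)\,\Delta\Big(\frac{\min(\pi(x),\pi_0)}2\Big)^{n+2}.
$$
The diameters are finite, because a convex set of finite positive volume is bounded.

**Theorem 2.** *Let $K$ be any closed set with $p>0$.*

*(a) Suppose that $q>0$ everywhere, or that $q>0$ near the origin and $\{\pi>0\}$ is convex. Then $S_N(f)\to\mu(f)$ almost surely, for every $f\in L^1(\mu)$ and every starting point in $S$.*

*(b) Suppose that $\pi$ is quasi-concave, $q$ is bounded below near the origin, and $\mu((1+f^2)W)<\infty$. Then $\sqrt N(S_N(f)-\mu(f))$ converges in law to a centred normal variable, from every starting point in $S$. In stationarity, for every $N$,*
$$
\mathbb E_\mu\big[(S_N(f)-\mu(f))^2\big]\le\frac{C_n\,\mu\big((f-\mu(f))^2W\big)}{N\,\varepsilon^n\,G(\varepsilon)} .
$$

Part (a) contains [1, Theorem 4]. If $\pi$ is log-concave, it decays exponentially, so $W\le C(1+|\log\pi|)^{n+2}$ has all moments. The CLT then holds for every $f\in L^{2+\delta}(\mu)$, $\delta>0$, whatever the shape of $K$. For a multivariate Student density, $W\le C(1+|x|)^{n+2}$. With more than $n+2$ degrees of freedom, the CLT therefore holds for all bounded $f$.

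## IV. RARE VIOLATIONS

We now assume that $\pi\propto e^{-V}$, where $V\in C^2(\mathbb R^n)$ satisfies
$$
V(0)=0,\qquad\nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq\kappa I, \tag{4}
$$
and that $R:=\operatorname{dist}(0,\Omega)\ge2$. Every nondegenerate Gaussian satisfies (4) after an affine change of coordinates. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $n$ and $\kappa$, unless stated otherwise. Put
$$
h=V-\inf_\Omega V,\qquad
\tau_n(R)=\begin{cases}R\log R,&n=2,\\ R^{n-1},&n\ge3.\end{cases}
$$

### A. Spectral gap

Some condition on $K$ is needed for a gap. If $\Omega=\bigcup_{k\ge1}B(4^ke_1,2^{-k})$ and $q$ is bounded, then by (1) the probability of leaving the $k$-th ball in one step tends to zero, and $\gamma=0$. The following condition suffices.

**Definition 3.** *A closed set $K$ is* one-sided *if $\Omega$ contains an open half-space $H$ with $\inf_HV=\inf_\Omega V$.*

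Every convex $K$ is one-sided: take a supporting hyperplane at a minimiser of $V$ over $\overline\Omega$. In general a one-sided set need not be connected or have a regular boundary. For one-sided $K$, (4) and the volume bound (11) below give $R^{-1}e^{-\kappa R^2/2}\lesssim p\lesssim e^{-R^2/4}$, so that
$$
\log(e/p)\asymp R^2. \tag{5}
$$

For a line $\ell$ meeting $H$, define
$$
d_\ell=1+\sqrt{\max(0,-\min_\ell h)},\qquad L_\ell=\frac1{\min(d_\ell,R)},
$$
$$
h_\ell=\inf_{\ell\cap H}h,\qquad w_\ell=e^{-\max(h,\,2h_\ell)}.
$$
Since $h\ge-\kappa R^2/2$, we have $L_\ell\asymp1/d_\ell$. The number $d_\ell$ measures how deeply $\ell$ cuts into $\{h<0\}\subset K$. The deeper the cut, the more concentrated the target is on the contracted line.

**Lemma 4.** *Let $K$ be one-sided and let $q$ be bounded below near the origin. For every line $\ell$ meeting $H$ and every $g$, there is a number $c_\ell$ such that*
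$$
\int_{\ell\cap\Omega}(g-c_\ell)^2\,w_\ell\lesssim\frac{L_\ell^2}{G(L_\ell)}\,D_\ell[e^{-h}](g).
$$

Combining these inequalities over lines gives the main result.

**Theorem 5.** *Assume (4) and $R\ge2$, and let $K$ be one-sided. For every symmetric proposal density $q$,*
$$
\gamma\ \ge\ \frac{c(n,\kappa)}R\,\inf_{1/R\le L\le1}L^{n-4}\,G(L), \tag{6}
$$
*where $c(n,\kappa)>0$. In particular, $\gamma\gtrsim1/\tau_n(R)$ in each of the following cases:*

- *$n\ge4$ and $q$ is the $N(0,R^{-2}I)$ density;*
- *$n\ge3$ and $q(z)\propto(1+R^2|z|^2)^{-(n+1)/2}$;*
- *$n=2$ and $q(z)\propto(1+R^2|z|^2)^{-1}e^{-|z|^2}$.*

*If instead $q$ is fixed and bounded below near the origin, then $\gamma\ge c(n,\kappa,q)\,R^{1-2n}$.*

The constants do not depend on $K$, and so not on its number of facets if it is a polytope. Multiplying $\pi$ by a function with values in $[1/b,b]$ changes $\gamma$ by a factor of at most $b^2$. Bounded perturbations of $V$ are therefore covered too.

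**Corollary 6.** *In the setting of Theorem 5, let $q$ be bounded below near the origin. Every $f\in L^2(\mu)$ satisfies the CLT from every starting point, and*
$$
\mathbb E_\mu\big[(S_N(f)-\mu(f))^2\big]\le\frac{2\operatorname{Var}_\mu(f)}{\gamma N}.
$$
*Suppose also that $q$ is bounded and continuous and that $\partial K$ is Lebesgue null, as it is for convex $K$. Then for all $x\in\Omega$, $f:\Omega\to[0,1]$, $0<\delta\le1$ and $N\ge1$,*
$$
\mathbb P_x\big(|S_N(f)-\mu(f)|>2\delta\big)\le\Big(1+\frac{2\|q\|_\infty}{\gamma\,\mu(x)}\Big)e^{-\gamma\delta^2N}. \tag{7}
$$

Note that $1/\mu(x)\lesssim R^ne^{h(x)}$. For the three proposals in Theorem 5, the error from the starting point $x$ is thus at most $2\delta$, with probability at least $1-\eta$, once
$$
N\ge C(n,\kappa)\,\delta^{-2}\,\tau_n(R)\,\big(h(x)+\log(R/\eta)\big).
$$

Theorem 5 also gives a rate for the skipping sampler [2]. Take $K$ bounded, a uniform direction, exponential increments of mean $1/R$, and no halting. The trial points form a Poisson process on the ray, so the first one in $\Omega$ lies at an exponential contracted distance. This is the ghost sampler with $q(z)\propto|z|^{1-n}e^{-R|z|}$, for which $G(1/R)\gtrsim R^{-2}$. Hence $\gamma\gtrsim R^{1-n}$ when $n\ge4$.

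### B. Optimality

The next theorem shows that these orders are attained on every symmetric polytope when $n\ge3$, and that no proposal improves them in the worst case.

**Theorem 7.** *(a) Assume (4) with $V$ even, and $R\ge2$. Let $K=-K$ be an intersection of $m$ closed half-spaces. With constants depending also on $m$:*

- *$\gamma\lesssim R^{1-n}$ for every rotation-invariant $q$;*
- *$\gamma\lesssim\|q\|_\infty R^{1-2n}$ for every bounded $q$;*
- *$\gamma_{\rm RW}\lesssim e^{-cR^2}$ for the proposals $N(0,\sigma^2I)$ with $\sigma\le1$, where $c>0$.*

*(b) Let $\pi$ be standard Gaussian, let $R\ge2$, and let $q$ be any symmetric density, possibly depending on $R$. Among the convex safe regions with $\operatorname{dist}(0,\Omega)=R$, there is one with $\gamma\lesssim1/\tau_n(R)$ and one with $\gamma_{\rm RW}\lesssim R^{-n-1}$.*

Taking suprema over $V$ satisfying (4) and convex $K$ with $\operatorname{dist}(0,\Omega)=R$, we conclude that
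$$
\inf_q\,\sup_{V,K}\,\frac1\gamma\asymp\tau_n(R),\qquad \inf_q\,\sup_{V,K}\,\frac1{\gamma_{\rm RW}}\gtrsim R^{n+1}.
$$
By (5), these are the rates stated in the Introduction.

## V. CASE STUDY: NODAL RoCoF VIOLATIONS

The all-nodes safe region of [1] is defined by bounds on the absolute values of finitely many linear functions of the disturbance. It is therefore a symmetric polytope. Take centred, nondegenerate Gaussian disturbances with arbitrary correlations, and work in coordinates in which they are standard. Then $R$ is the least distance from the origin to a facet hyperplane, which is easily computed.

For the reduced IEEE 39-bus network used in [1], $n=10$. As the RoCoF threshold increases, Theorems 5 and 7(a) give the orders in Table I. No rotation-invariant proposal improves on the last row.

| Sampler | Proposal | Relaxation time |
|---|---|---|
| SRWM | $N(0,\sigma^2I)$, any $\sigma\le1$ | $\gtrsim p^{-c}$ for some $c>0$ |
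| Ghost | $N(0,\sigma^2I)$, $\sigma$ fixed | $\asymp(\log1/p)^{19/2}$ |
| Ghost | $N(0,R^{-2}I)$ | $\asymp(\log1/p)^{9/2}$ |

*Table I. Proved orders as $p\to0$, for a fixed network and time discretization.*

The particular heavy-tailed density simulated in [1] is not quasi-concave, so of our results only Theorem 2(a) applies to it.

## VI. CONCLUSIONS

The LLN for the ghost sampler holds for every closed safe region. For smooth, strongly log-concave disturbances and convex safe regions, its optimal worst-case relaxation time has order $\tau_n(R)$. From dimension four on, a Gaussian proposal of standard deviation $1/R$ attains this order.

These rates concern rarity in a fixed dimension, and we have not tracked how the constants depend on $n$ and $\kappa$. For $n=2,3$, (6) gives only $\gamma\gtrsim R^{-3}$ for that Gaussian proposal, and we do not claim that this is sharp. Sharp rates for heavy-tailed disturbances are also left open.

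## REFERENCES

[1] J. Moriarty, J. Vogrinc and A. Zocca. Frequency violations from random disturbances: an MCMC approach. arXiv:1803.08522, 2018.

[2] J. Moriarty, J. Vogrinc and A. Zocca. A Metropolis-class sampler for targets with non-convex support. *Stat. Comput.* 31:72, 2021.

[3] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024.

[4] Y. Kook and S. S. Vempala. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878, 2026.

[5] S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.

[6] A. B. Owen, Y. Maximov and M. Chertkov. Importance sampling the union of rare events with an application to power systems analysis. *Electron. J. Stat.* 13, 2019.

[7] R. L. Smith. Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions. *Oper. Res.* 32, 1984.

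[8] D. Rudolf and M. Ullrich. Comparison of hit-and-run, slice sampler and random walk Metropolis. *J. Appl. Probab.* 55, 2018.

[9] K. Łatuszyński and D. Rudolf. Convergence of hybrid slice sampling via spectral gap. arXiv:1409.2709.

[10] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.

[11] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[12] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* Second edition, Cambridge University Press, 2009.

[13] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22, 2021. Theorem numbers refer to arXiv:1802.00211.

## APPENDIX

### Proof of Lemma 1

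For any $s,t\in[0,1]$, the points $u\in[0,1]$ at distance at least $1/8$ from both have measure at least $1/2$. Average the inequality $(g(s)-g(t))^2\le2(g(s)-g(u))^2+2(g(u)-g(t))^2$ over these $u$ and integrate in $s,t$. This gives
$$
\iint_{[0,1]^2}(g(s)-g(t))^2\le8^n\iint_{[0,1]^2}(g(s)-g(t))^2|s-t|^{n-1}.
$$

Identify $J$ with an interval of length $L$, and fix $0<r\le L$. Divide $J$ into $k=\lceil2L/r\rceil$ cells $J_j$ of equal length $\eta\in[r/3,r/2]$. Put $U_j=J_j\cup J_{j+1}$ and $v_j=\int_{U_j}(g-g_{U_j})^2$. By scaling,
$$
v_j\le C_n\eta^{-n}\iint_{U_j^2}(g(s)-g(t))^2|s-t|^{n-1}.
$$
We also have
$$
v_j=\int_{J_j}(g-g_{J_j})^2+\int_{J_{j+1}}(g-g_{J_{j+1}})^2+\frac\eta2(g_{J_j}-g_{J_{j+1}})^2 .
$$
Telescoping the cell averages and using Cauchy–Schwarz gives $\int_J(g-g_{J_1})^2\le(2+2k^2)\sum_jv_j$. Hence
$$
\int_J(g-g_J)^2\le\frac{C_nL^2}{r^{n+2}}\iint_{J^2\cap\{|s-t|\le r\}}(g(s)-g(t))^2|s-t|^{n-1}.
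$$
For the first claim, multiply by $r^{n+2}\inf_{0<|z|\le r}q(z)$ and take the supremum over $r$. For the second, take $r$ so small that $q>0$ on $\{|z|\le r\}$. $\square$

### Proof of Theorem 2

(a) Suppose that $\mathcal E(g)=0$. If $q>0$ everywhere, then $q_K>0$ off the diagonal, so $g$ is $\mu$-a.e. constant. In the other case, $D_\ell[\pi](g)=0$ for a.e. $\ell$. Since $\ell\cap\{\pi>0\}$ is convex, Lemma 1 shows that $g$ is a.e. constant on $\ell\cap S$ for these lines. By (2), $g$ is again $\mu$-a.e. constant.

The stationary chain is therefore ergodic, and Birkhoff's theorem gives the LLN from $\mu$-a.e. starting point. From any $x\in S$, a move is accepted with probability
$$
\alpha(x)=\int_\Omega q_K(x,y)\min\big(1,\pi(y)/\pi(x)\big)\,dy .
$$
This is clearly positive in the first case. In the second, $q_K(x,y)=q(y-x)>0$ for $y$ near $x$, and every ball about $x$ meets the convex set $\{\pi>0\}$ in positive measure. So a move is eventually accepted, and the resulting state has a law absolutely continuous with respect to $\mu$. The LLN from $x$ follows.

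(b) For $f\in L^2(\mu)$, let $\nu_f$ be the spectral measure of $f-\mu(f)$ for the transition operator, and set
$$
\|f\|_{-1}^2=\int\frac{\nu_f(d\lambda)}{1-\lambda}=\sup_g\frac{\operatorname{Cov}_\mu(f,g)^2}{\mathcal E(g)}.
$$
Summing the autocovariances gives
$$
N\operatorname{Var}_\mu S_N(f)=\int\Big(\frac{1+\lambda}{1-\lambda}-\frac{2\lambda(1-\lambda^N)}{N(1-\lambda)^2}\Big)\nu_f(d\lambda)\le2\|f\|_{-1}^2, \tag{8}
$$
where for $\lambda<0$ we used $1-\lambda^N\le N(1-\lambda)$.

A stationary, ergodic, reversible chain satisfies the CLT for $f$ whenever $\|f\|_{-1}<\infty$ [11]. For a positive Harris chain, a CLT under one initial law holds under all of them [12, Proposition 17.1.6]. Our chain is positive Harris by (a). So it suffices to bound $\|f\|_{-1}$.

Put $B=B(z_0,\varepsilon)$ and, for $0<u<\pi_0$, $A_u=\Omega\cap\{\pi>u\}$. If $\ell$ meets $B$, then $J=\ell\cap A_u$ is an interval of the contracted line, with length between $\varepsilon$ and $\Delta(u)$. By Lemma 1,
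$$
\iint_{J^2}(g(x)-g(z))^2|x-z|^{n-1}\le\frac{C_n\Delta(u)^{n+2}}{G(\varepsilon)}D_\ell[\mathbf 1_{A_u}](g).
$$
Jensen's inequality and (2) now give
$$
\int_{A_u}(g-g_B)^2\le\frac1{|B|}\int_{A_u}\int_B(g(x)-g(z))^2\le\frac{C_n\Delta(u)^{n+2}}{\varepsilon^nG(\varepsilon)}D[\mathbf 1_{A_u}](g).
$$
Divide by $\Delta(u)^{n+2}$ and integrate over $0<u<\pi_0$. Since $\Delta$ is nonincreasing,
$$
\int_0^{\min(\pi(x),\pi_0)}\Delta(u)^{-n-2}\,du\ge\frac{\pi(x)}{2W(x)}.
$$
With (3), this yields $\mu((g-g_B)^2/W)\le C_n\,\mathcal E(g)/(\varepsilon^nG(\varepsilon))$.

The function $W$ is bounded below, so $f\in L^2(\mu)$. Cauchy–Schwarz gives
$$
\|f\|_{-1}^2\le \frac{C_n\,\mu\big((f-\mu(f))^2W\big)}{\varepsilon^nG(\varepsilon)},
$$
and both assertions follow. $\square$

### Proof of Lemma 4

Write $d=d_\ell$, $L=L_\ell$, $\Lambda=L^2/G(L)$ and $D_\ell=D_\ell[e^{-h}](g)$. Let $o$ minimise $h$ on $\ell$.

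Suppose that $y\in\ell$ and $h(y)\ge0$. Then $\kappa|y-o|^2/2\ge h(y)-h(o)\ge(d-1)^2$. The derivative of $h$ at $y$ along $\ell$, away from $o$, is at least $|y-o|$. So if $y'$ is reached by moving a distance $t$ from $y$ away from $o$, then
$$
h(y')\ge h(y)+\sqrt{2/\kappa}\,(d-1)\,t+t^2/2. \tag{9}
$$

*Step 1: a central interval.* The set $\ell\cap\Omega$ contains a ray in $H$, and $h$ is strictly convex. The length of $J=\ell\cap\Omega\cap\{h<a\}$ therefore grows continuously from $0$ to $\infty$ with $a$. Choose the least $a$ for which it equals $L$, and put $\nu=e^{-\max(h,a)}$.

Let $z\in\ell\cap H$. One of the two rays from $z$ along $\ell$ stays in $H$. On its initial segment of length $L$,
$$
h\le h(z)+\kappa|z-o|L+\kappa/2 .
$$
Here $|z-o|\le\sqrt{2(h(z)-h(o))}\le\sqrt{2h(z)}+\sqrt2\,d$, and $dL\lesssim1$. It follows that $a\le h(z)+C\sqrt{h(z)}+C\le2h(z)+C'$. Taking the infimum over $z$ gives $a\le2h_\ell+C'$, so $w_\ell\lesssim\nu$.

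We take $c_\ell=g_J$ and may assume that it is zero. It suffices to prove $\int_{\ell\cap\Omega}g^2\nu\lesssim\Lambda D_\ell$. On $J$, Lemma 1 gives
$$
\int_Jg^2\nu=e^{-a}\int_Jg^2\lesssim\Lambda\,e^{-a}D_\ell[\mathbf 1_J](g)\le\Lambda D_\ell .
$$

*Step 2: moves of length at most $L/2$.* We now work on the contracted line. Put
$$
Y=\frac1L\iint_{|s-t|\le L/2}(g(s)-g(t))^2\min(\nu(s),\nu(t))\,ds\,dt .
$$
For $0<u<e^{-a}$, the set $\{\nu>u\}$ is a bounded interval of length at least $L$. Cover it by subintervals of length $L$, starting at its left end and spaced $L/2$ apart, with one more at its right end. These have bounded overlap, and every pair at distance at most $L/2$ lies in one of them.

On each such subinterval $J'$, Lemma 1 gives $L^{-1}\iint_{J'^2}(g(s)-g(t))^2\lesssim\Lambda D_\ell[\mathbf 1_{J'}](g)$. Summing over $J'$ and integrating over $u$, we obtain from (3) that
$$
Y\lesssim\Lambda D_\ell[\nu](g)\le\Lambda D_\ell .
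$$

*Step 3: the tails.* Let $I_+$ be the part of the contracted line to the right of $J$. By convexity its points lie to the right of $o$. For $s\in I_+$ and $t\in[L/4,L/2]$, we have $s-t\in I_+\cup J$ and $\nu(s)\le\nu(s-t)$.

Euclidean distance is at least contracted distance, and $t\ge1/(4d)$. So if $s-t\in I_+$, then (9) gives $\nu(s)\le\theta^2\nu(s-t)$ for some $\theta=\theta(\kappa)\in(0,1)$. Multiply the inequality
$$
g(s)^2\le\theta^{-1}g(s-t)^2+(1-\theta)^{-1}(g(s)-g(s-t))^2
$$
by $\nu(s)$, integrate over $s\in I_+$ and average over $t\in[L/4,L/2]$. The result is
$$
\int_{I_+}g^2\nu\le\theta\int_{I_+}g^2\nu+\theta^{-1}\int_Jg^2\nu+\frac{4Y}{1-\theta}.
$$
The left side is finite because $g$ is bounded. By Steps 1 and 2, it is $\lesssim\Lambda D_\ell$. The part to the left of $J$ is treated in the same way. $\square$

### Proof of Theorem 5

We may assume that $G>0$. Write
$$
D=D[e^{-h}](g),\qquad M=R\sup_{1/R\le L\le1}\frac{L^{4-n}}{G(L)}.
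$$
To prove (6), it suffices to find a number $\bar g$ with $\int_\Omega(g-\bar g)^2e^{-h}\lesssim MD$.

*Step 1: volume estimates.* Let $x_*$ minimise $V$ on $\overline H$. Then $h(x_*)=0$, $x_*\in\partial H$ and $\nabla V(x_*)=\beta\mathbf e$, where $\mathbf e$ is the inward unit normal of $H$. We have $|x_*|\ge R$ and $V(x_*)\le\kappa R^2/2$, so $\beta\asymp R$. By (4), for all $x$,
$$
\tfrac12|x-x_*|^2\le h(x)-\beta\langle x-x_*,\mathbf e\rangle\le\tfrac\kappa2|x-x_*|^2. \tag{10}
$$

For $b\ge1$, define the cap $T_b=\{z\in H:h(z)<b^2\}$. It lies within distance $\sqrt2\,b$ of $x_*$. It contains every $z$ with $0<\langle z-x_*,\mathbf e\rangle<b^2/(2\beta)$ and $|z-x_*|<b/\sqrt\kappa$. Therefore
$$
|T_b|\gtrsim b^{n-1}\min(b,b^2/R)\ge b^n/R. \tag{11}
$$

Split $\Omega$ into
$$
\Omega_1=\big\{x\in\Omega:|x-x_*|\ge5\sqrt{1+h(x)}\big\},\qquad\Omega_2=\Omega\setminus\Omega_1 .
$$
On $\Omega_2\cap\{h\le u\}$, (10) gives $|\langle x-x_*,\mathbf e\rangle|\lesssim(1+u)/R$. This set thus has volume $\lesssim(1+u)^{(n+1)/2}/R$, and so
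$$
\int_{\Omega_2}e^{-h/4}\lesssim1/R. \tag{12}
$$
Finally, integrating (9) on each side of $o$ gives
$$
\int_{\ell\cap\{h\ge u\}}e^{-h}\lesssim e^{-u}/d_\ell\qquad(u\ge0). \tag{13}
$$

*Step 2: a criterion for flows.* Let $k\ge0$ be a function on $\Omega\times\Omega$ that vanishes outside $\Omega\times H$, and put
$$
F(k)=\iint(g(x)-g(z))^2\,k(x,z)\,dx\,dz .
$$
Suppose that, for every line $\ell$ meeting $H$ and all $x,z\in\ell\cap\Omega$,
$$
\begin{aligned}
\int_{\ell\cap\Omega}k(x,y)\,|x-y|^{n-1}\,dy&\lesssim R\,d_\ell^{\,n-2}\,w_\ell(x),\\
\int_{\ell\cap\Omega}k(y,z)\,|y-z|^{n-1}\,dy&\lesssim R\,d_\ell^{\,n-2}\,w_\ell(z).
\end{aligned} \tag{14}
$$
Apply (2) to $F(k)$. Only lines meeting $H$ contribute. On each of them, use $(g(x)-g(z))^2\le2(g(x)-c_\ell)^2+2(g(z)-c_\ell)^2$, then (14) and Lemma 4. The contribution of $\ell$ is at most a constant times
$$
R\,d_\ell^{\,n-2}\frac{L_\ell^2}{G(L_\ell)}D_\ell[e^{-h}](g)\lesssim M\,D_\ell[e^{-h}](g).
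$$
Hence (14) implies $F(k)\lesssim MD$.

*Step 3: three flows.* Put $b(x)=\sqrt{1+h(x)/4}$ and
$$
\begin{aligned}
k_1(x,z)&=e^{-h(x)}\,\mathbf 1_{\Omega_1}(x)\,\mathbf 1_{T_1}(z)/|T_1|,\\
k_2(x,z)&=e^{-h(x)}\,\mathbf 1_{\Omega_2}(x)\,\mathbf 1_{T_{b(x)}}(z)/|T_{b(x)}|,\\
k_3(x,z)&=e^{-3h(x)}\,\mathbf 1_H(x)\,\mathbf 1_{T_1}(z)/|T_1|.
\end{aligned}
$$
We verify (14) for each. We use that $d_\ell^{\,n-2}\ge1$, that $w_\ell\ge e^{-2h}$ on $\ell\cap H$, and that $\ell\cap T_1$ has length $\lesssim1/d_\ell$ by (13).

For $k_1$, let $x\in\ell\cap\Omega_1$, $z\in\ell\cap T_1$ and $r=|x-z|$. Then $r\ge3\sqrt{1+h(x)}$. By strong convexity,
$$
h\Big(\frac{x+z}2\Big)\le\frac{1+h(x)}2-\frac{r^2}8\le-\frac{r^2}{16},
$$
so $r\le4d_\ell$. With (11), this gives $k_1(x,z)\,r^{n-1}\lesssim R\,d_\ell^{\,n-1}e^{-h(x)}$. Since $h_\ell<1$, we have $w_\ell(x)\gtrsim e^{-h(x)}$ and $w_\ell(z)\gtrsim1$. Integrating over $z\in\ell\cap T_1$ proves the first line of (14). Integrating over $x$ and using (13) proves the second.

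For $k_2$, let $x,z\in\ell$ with $k_2(x,z)>0$. Then $|x-z|\lesssim b(x)$, so (11) gives
$$
k_2(x,z)\,|x-z|^{n-1}\lesssim R\,e^{-h(x)}/b(x).
$$
Moreover $h_\ell\le h(z)<1+h(x)/4$, so $w_\ell(x)\gtrsim e^{-h(x)}$. The set $\ell\cap T_{b(x)}$ has length $\lesssim b(x)$, which proves the first line of (14). In the second line, only points $x$ with $h(x)>4h(z)-4$ contribute. By (13), the integral is $\lesssim Re^{-4h(z)}\le Rw_\ell(z)$.

For $k_3$, let $x\in\ell\cap H$ and $z\in\ell\cap T_1$. By (10), $|x-z|\lesssim\sqrt{1+h(x)}$, so
$$
k_3(x,z)\,|x-z|^{n-1}\lesssim Re^{-2h(x)}\le Rw_\ell(x).
$$
Integration over $z$ proves the first line of (14). Integration over $x$ gives $\lesssim R\lesssim Rw_\ell(z)$ by (13), which proves the second.

*Step 4: conclusion.* Let $\bar g=g_{T_1}$. By Jensen's inequality,
$$
\int_{\Omega_1}(g-\bar g)^2e^{-h}\le F(k_1),\qquad\int_H(g-\bar g)^2e^{-3h}\le F(k_3).
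$$
The first marginal of $k_2$ is $e^{-h}\mathbf 1_{\Omega_2}$. By (11) and (12), its second marginal at $z\in H$ satisfies
$$
\int k_2(x,z)\,dx\lesssim R\int_{\Omega_2\cap\{h>4h(z)-4\}}e^{-h}\le R\,e^{3-3h(z)}\int_{\Omega_2}e^{-h/4}\lesssim e^{-3h(z)}.
$$
Consequently
$$
\int_{\Omega_2}(g-\bar g)^2e^{-h}\le2F(k_2)+2\iint(g(z)-\bar g)^2k_2(x,z)\,dx\,dz\lesssim F(k_2)+F(k_3).
$$
Each $F(k_i)$ is $\lesssim MD$, so (6) is proved.

It remains to evaluate $G$ on $[1/R,1]$. For the Gaussian proposal, taking $r=1/R$ in the definition gives $G(L)\gtrsim R^{-2}$. For the second and third proposals, taking $r=L$ gives $G(L)\gtrsim L/R$ and $G(L)\gtrsim L^2/\log R$ respectively. For a fixed $q$ we have $G(L)\ge c(q)L^{n+2}$. Substitution in (6) yields the stated rates. $\square$

### Proof of Corollary 6

Theorem 5 gives $\gamma>0$, and $\|f\|_{-1}^2\le\operatorname{Var}_\mu(f)/\gamma$. The CLT and the mean square bound follow as in the proof of Theorem 2(b), using (8).

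For (7), fix $x\in\Omega$. Since $\partial K$ is null, for a.e. $y$ the segment $[x,y]$ meets $\partial K$ in a set of length zero. For such $y$, the function $l(\cdot,y)$ is continuous at $x$. As $q_K\le\|q\|_\infty$, dominated convergence shows that the acceptance probability $\alpha$ is continuous at $x$. For a ball $B\subset\Omega$ centred at $x$,
$$
\gamma\,\mu(B)(1-\mu(B))\le\mathcal E(\mathbf 1_B)\le\int_B\alpha\,d\mu .
$$
Shrinking $B$ gives $\gamma\le\alpha(x)\le1$.

Let $T$ be the time of the first accepted move. Then $\mathbb P_x(T-1>\delta N)\le e^{-\gamma\delta N}$. The density of $X_T$ with respect to $\mu$ is at most $\|q\|_\infty/(\gamma\mu(x))$. When $T-1\le\delta N$, the average of $f(X_T),\dots,f(X_{T+N-1})$ differs from $S_N(f)$ by at most $\delta$.

By [13, Theorem 2.2], a stationary chain with right spectral gap $\gamma\in(0,1]$ satisfies
$$
\mathbb P_\mu\big(|S_N(f)-\mu(f)|>\delta\big)\le2\exp\Big(-\frac{2\gamma\delta^2N}{2-\gamma}\Big)\le2e^{-\gamma\delta^2N}
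$$
for $f$ with values in $[0,1]$. The strong Markov property at $T$ gives (7). $\square$

### Proof of Theorem 7

In all cases below, $\Omega$ is a union of $m$ open half-spaces $H_i$. Let $a_i$ minimise $V$ on $\overline{H_i}$. Then $h(a_i)\ge0$ and $|\nabla V(a_i)|\ge|a_i|\ge R$, so
$$
h(x)\ge R\operatorname{dist}(x,\partial H_i)+\tfrac12|x-a_i|^2\qquad(x\in H_i). \tag{15}
$$
Hence $\int_\Omega e^{-h/4}\lesssim1/R$, while $\int_\Omega e^{-h}\gtrsim1/R$ by (11).

We use test functions $f(x)=\operatorname{sign}\langle x,v\rangle$ that have $\mu(f)=0$ by symmetry. Writing $D=D[e^{-h}](f)$, we have
$$
\gamma\le\mathcal E(f)\lesssim RD. \tag{16}
$$
The same holds for SRWM, with $q(y-x)$ in place of $q_K$.

We also need a bound on $l$. Let $x,y\in\Omega$, $r=|x-y|$ and $u=\max(h(x),h(y))$. At distance $s$ from $x$ on $[x,y]$, strong convexity gives $h\le u-s(r-s)/2$. Since $h\ge0$ on $\Omega$, every point of $[x,y]\cap\Omega$ is within $4u/r$ of an endpoint. Thus
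$$
l(x,y)\le8u/r. \tag{17}
$$

*Part (a).* A union bound for a uniformly random unit vector gives a unit vector $v$ and $c=c(n,m)>0$ with $|\langle a_i,v\rangle|\ge2cR$ for all $i$. Let $\Omega'=\Omega\cap\{h\le c^2R^2/2\}$. By (15), the points of $\Omega'\cap H_i$ are within $cR$ of $a_i$. So if $x\in\Omega'$, $y\in\Omega'\cap H_j$ and $f(x)\ne f(y)$, then
$$
|x-y|\ge2cR,\qquad|x-a_j|\ge2cR. \tag{18}
$$
For either sampler, the proposal kernel is symmetric with mass at most one. Pairs outside $\Omega'\times\Omega'$ therefore contribute $\lesssim\int_{\Omega\setminus\Omega'}e^{-h}\lesssim e^{-c^2R^2/4}/R$ to $D$.

Let $q$ be rotation-invariant. For pairs as in (18),
$$
\min(e^{-h(x)},e^{-h(y)})\le e^{-h(x)/2}\,e^{-|y-a_j|^2/4}.
$$
The proposal from $x$ lies on a line with uniform direction $\varphi$, so
$$
\int_\Omega q_K(x,y)\,e^{-|y-a_j|^2/4}\,dy\le\mathbb E_\varphi\, e^{-\operatorname{dist}(a_j,\,x+\mathbb R\varphi)^2/4}\lesssim|x-a_j|^{1-n}\lesssim R^{1-n}.
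$$
Summing over $j$ and integrating over $x$ gives $D\lesssim R^{-n}$. By (16), $\gamma\lesssim R^{1-n}$.

Let $q$ be bounded. Whenever $f(x)\ne f(y)$, we have $l/r\lesssim u/R^2$. On $\Omega'\times\Omega'$ this follows from (17) and (18), and elsewhere from $l\le r$ and $u\gtrsim R^2$. Since $u^{n-1}e^{-u}\lesssim e^{-(h(x)+h(y))/4}$, formula (1) gives
$$
D\lesssim\|q\|_\infty R^{2-2n}\Big(\int_\Omega e^{-h/4}\Big)^2\lesssim\|q\|_\infty R^{-2n}.
$$
By (16), $\gamma\lesssim\|q\|_\infty R^{1-2n}$.

For SRWM, (18) shows that $\Omega'\times\Omega'$ contributes $\lesssim\mathbb P(|\xi|\ge2cR)/R$ to $D$. The Gaussian tail bound proves the third claim.

*Part (b), ghost sampler.* The form $\mathcal E$ is linear in $q$. Since $\pi$ is rotation-invariant, rotating $K$ and $f$ is equivalent to rotating $q$. The average of $\mathcal E(f)$ over rotations of $(K,f)$ is therefore its value for the rotational average of $q$. So it suffices, for each rotation-invariant $q$, to find $(K,f)$ with $\mathcal E(f)\lesssim1/\tau_n(R)$. For $n\ge3$, the proof of (a) does this with $K=\{|x_1|\le R\}$.

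Let $n=2$, and put $\rho(t)=t\,q(t\varphi)$, so that $\int_0^\infty\rho\le1$. For $\sqrt R\le d\le R$, take
$$
a_\pm=\big(\pm d,\sqrt{R^2-d^2}\big),\qquad H_\pm=\{\langle x,a_\pm\rangle>R^2\},\qquad\Omega=H_+\cup H_-,
$$
and $f=\operatorname{sign}x_1$. Write $\mathcal E_d$ for the corresponding form.

For $u\le d^2/8$, consider the two caps $H_\pm\cap\{h<u\}$. By (15), their points are displaced from $a_\pm$ by at most $u/R$ normally and $\sqrt{2u}$ in total. Hence they satisfy
$$
\pm x_1\ge d/2,\qquad\big|x_2-\sqrt{R^2-d^2}\big|\le u/R+\sqrt{2u}\,d/R\le2\sqrt u\,d/R .
$$
A line meeting both caps has slope at most $4\sqrt u/R$ in absolute value. Its intercept lies in an interval of length $4\sqrt u\,d/R$. These lines have measure $\lesssim ud/R^2$.

On each of them $f$ changes sign once, and by (17) points in opposite caps have $l\le8u/d$. Thus
$$
D[\mathbf 1_{\{h<u\}}](f)\lesssim\frac{ud}{R^2}\int_0^{8u/d}t\,\rho(t)\,dt .
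$$
By (3), $D=\int_0^\infty e^{-u}D[\mathbf 1_{\{h<u\}}](f)\,du$. For $u>d^2/8$ we use $D[\mathbf 1_{\{h<u\}}](f)\le4|\Omega\cap\{h<u\}|$. That range contributes $\lesssim e^{-d^2/16}\int_\Omega e^{-h/2}\lesssim e^{-R/16}/R$. By (16),
$$
\mathcal E_d(f)\lesssim\frac1R\int_0^\infty td\,e^{-td/16}\rho(t)\,dt+e^{-R/16}.
$$
Sum over the values $d=2^{-j}R\ge\sqrt R$, $j\ge0$, of which there are $\asymp\log R$. The sum $\sum_dtd\,e^{-td/16}$ is bounded uniformly in $t$, so $\sum_d\mathcal E_d(f)\lesssim1/R$. For one of these $d$, therefore, $\mathcal E_d(f)\lesssim1/(R\log R)$.

*Part (b), SRWM.* For $R\le|v|\le\sqrt2R$, choose $a_1,a_2$ of norm $R$ with $a_2-a_1=v$. Take $H_i=\{\langle x,a_i\rangle>R^2\}$, $\Omega=H_1\cup H_2$ and $f=\operatorname{sign}\langle x,v\rangle$. Reflection in $v^\perp$ shows that $\mu(f)=0$. Points of $\Omega$ with $f=-1$ lie in $H_1$, and those with $f=1$ lie in $H_2$.

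For $x\in H_1$ and $x+z\in H_2$, put $s_1=\operatorname{dist}(x,\partial H_1)$ and $s_2=\operatorname{dist}(x+z,\partial H_2)$. We have $|x-a_1|^2+|x+z-a_2|^2\ge|z-v|^2/2$. So (15) gives
$$
\min(e^{-h(x)},e^{-h(x+z)})\le\exp\Big(-\frac{R(s_1+s_2)}2-\frac{|x-a_1|^2}8-\frac{|z-v|^2}{16}\Big).
$$
The angle between $a_1$ and $a_2$ lies between $60^\circ$ and $90^\circ$. For fixed $z$, we may thus integrate over $x$ using $s_1$, $s_2$ and $n-2$ orthogonal coordinates, with bounded Jacobian. The integral is $\lesssim R^{-2}e^{-|z-v|^2/16}$, and (16) yields
$$
\gamma_{\rm RW}\lesssim\frac1R\int q(z)\,e^{-|z-v|^2/16}\,dz .
$$
The admissible $v$ fill a set of volume $\asymp R^n$, so the right side has average $\lesssim R^{-n-1}$ over them. Some $v$ therefore gives $\gamma_{\rm RW}\lesssim R^{-n-1}$. $\square$
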